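# Structural adaptation without a schedule: root-n index estimation by the recursive feature machine

Claude

*Autonomous unpublished manuscript*

Running title: Structural adaptation without a schedule.

Keywords: multi-index model, structural adaptation, recursive feature machine, direct estimation, asymptotic normality.

AMS Subject Classification. Primary 62G05; Secondary 62G08, 62G20.

**Abstract**

The recursive feature machine alternates kernel ridge regression with replacing the metric of the kernel by the average outer product of the fitted gradients. We analyse it in a multi-index model, with a Matérn kernel of order greater than one and a deterministic design. It uses one sample and one ridge throughout, and nothing protects the metric from degenerating. We show that the observation noise provides this protection: up to constants, all eigenvalues of all iterates follow an explicit sequence. After a bounded number of iterations the estimate of the index space is $\sqrt n$-consistent, whatever the number of indices. For random designs it is asymptotically normal, with no smoothness condition on the design density.

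## 1 Introduction

We observe pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g(\Theta^Tx). \tag{1.1}$$

The link $g$, the number $m<d$ and the $d\times m$ matrix $\Theta$ with orthonormal columns are unknown. We want to estimate the *index space* $\mathcal S$ spanned by these columns, or equivalently the projector $P=\Theta\Theta^T$. We write $Q=I-P$ and $q=d-m$.

For $m=1$, average derivative estimators are explicit and $\sqrt n$-consistent, but they need a smooth design density (Powell et al., 1989). Hristache, Juditsky and Spokoiny (2001) removed this condition by *structural adaptation*. They estimate gradients over ellipsoidal windows, and at each pass they flatten the windows along the current estimate of the index. Hristache, Juditsky, Polzehl and Spokoiny (2001) and Dalalyan et al. (2008) extended the method to several indices. The refined outer product methods of Xia et al. (2002) and Xia (2007) are close relatives.

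The guarantees for such procedures rest on a *schedule*, that is, a prescribed sequence of bandwidths. In structural adaptation, the schedule keeps the aspect ratio $\rho$ of the window above the angular error $\gamma$ of the current estimate.

The *recursive feature machine* of Radhakrishnan et al. (2024) runs the same loop with no schedule. It fits a kernel ridge estimate in a metric $M$, replaces $M$ by the average outer product of the fitted gradients, and repeats. It was proposed both as an algorithm and as a model of feature learning in neural networks.

Its linear version has a convergence theory (Radhakrishnan et al., 2025; Cheng et al., 2026). For nonlinear kernels in high dimension, Zhu et al. (2025) study a diagonal variant that draws fresh data at each pass and adds a safeguard to the metric. Zhu et al. (2026) prove consistency of the first iterate on the hypercube and leave the second fit as a conjecture. Kokot et al. (2026) study a localized recursion with a bandwidth schedule. We know of no $\sqrt n$ bound or limit law for the nonlinear iteration.

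Here we prove that neither a schedule nor a safeguard is needed, because the iteration generates its own schedule out of the noise.

- Theorem 1 shows that the $k$th metric lies between two constant multiples of $P+\rho_k^2Q$, for an explicit sequence $\rho_k$.
- Theorem 2 deduces $\sqrt n$-consistency. Any fixed positive ridge will do, and $m$ need not be known.
- Theorem 3 gives the limit law, which is efficient for product designs.

Section 2 describes the procedure, Section 3 states the results and Section 4 discusses implementation. The proofs are in Section 5.

## 2 Algorithm description

### 2.1 The idea

This subsection is informal. Let $\Phi$ be the map from one metric to the next; it is defined in (2.2) below.

We first explain why the iteration could fail. The fitted gradients lie in the range of $M$. In fact $\Phi(M)=MB_MM$, where $\|B_M\|\le\bar B$ for a number $\bar B$ depending on the data but not on $M$. Hence

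$$\ker M\subset\ker\Phi(M),\qquad \lambda_{\min}(\Phi(M))\le \bar B\,\lambda_{\min}(M)^2 .$$

A direction that has been discarded is never recovered, and a sufficiently small eigenvalue tends to zero doubly exponentially. The metric could therefore collapse onto a wrong subspace.

Now take unit vectors $v_1\in\mathcal S$ and $v_2\perp\mathcal S$. The new angular error $\gamma$ is governed by the average of $\partial_{v_1}\hat f\,\partial_{v_2}\hat f$. The new squared aspect ratio $\rho^2$ is the average of $(\partial_{v_2}\hat f)^2$.

When the ridge is bounded, the fit is undersmoothed and $\partial_{v_2}\hat f$ is mostly noise. The first average is then essentially linear in the noise and benefits from cancellation. The second is quadratic and does not. If the noise has $J$ effective degrees of freedom, then $\gamma/\rho\approx J^{-1/2}$. So the inequality $\gamma\le\rho$, which a schedule would enforce, holds automatically while $J$ is large.

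It remains to count $J$. Let $\nu$ be the order of the kernel and $\mu$ the ridge. For small $\rho$ we will find

$$J\approx (n\rho^2/\mu)^{\alpha},\qquad \rho_{\rm new}^2\approx J/n,\qquad \alpha=\frac{m}{m+2\nu-2}.$$

When $\nu>1$ we have $\alpha<1$, so this recursion has a stable positive fixed point. For fixed $\mu$, the fixed point is of order $n^{-1/2}$.

### 2.2 Estimation procedure

Let $K$ be the Matérn kernel of order $\nu$. Thus $K(0)=1$, and the Fourier transform of $K$ is proportional to $(1+|\omega|^2)^{-r}$, where $r=\nu+d/2$. For example, $\nu=3/2$ gives $K(x)=(1+|x|)e^{-|x|}$. Put $K_M(x,x')=K(M^{1/2}(x-x'))$. Fix a ridge $\mu>0$ and a set $D$ over which gradients are averaged.

**Algorithm 1.**

1. Start from $M_0=I$.

2. Given $M=M_k$, compute
$$\hat f_M(x)=\sum_{i=1}^na_iK_M(x,X_i),\qquad a=\big[(K_M(X_i,X_j))_{i,j}+\mu I\big]^{-1}Y. \tag{2.1}$$

3. Put
$$M_{k+1}=\Phi(M)=\frac1n\sum_{X_i\in D}\nabla\hat f_M(X_i)\nabla\hat f_M(X_i)^T \tag{2.2}$$
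and return to step 2.

4. The estimate $\hat P_k$ is the spectral projector of $M_k$ for the eigenvalues above $n^{-1/2}$.

When $D$ contains all design points, steps 1–3 are the recursive feature machine with kernel $K$. A smaller $D$ serves only to remove boundary effects.

## 3 Main results

Put
$$s=\nu+\frac m2,\qquad \tau=\frac{\nu-1}{r},\qquad \alpha=\frac{m}{2s-2},\qquad \lambda=\frac\mu n .$$

**Assumption 1.** $\nu>1$ and $n^{-\tau^2/5}\le\mu\le C_\mu$.

**Assumption 2.** The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption 3.** The Sobolev norm of the link satisfies $\|g\|_{H^s(\mathbb R^m)}\le C_g$.

**Assumption 4.** $n^{-1}\sum_{X_i\in D}\nabla f(X_i)\nabla f(X_i)^T\succeq G_0P$ for some $G_0>0$.

The design is deterministic. By a *window* we mean a set
$$Z(x,a,b)=\{x':|P(x'-x)|\le a,\ |Q(x'-x)|\le b\}.$$

**Assumption 5.** The sets $D\subset\Omega$ are compact subsets of the unit ball, and all $X_i$ lie in $\Omega$. There are constants $c_0\in(0,1]$ and $C_D$ such that:

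1. $D$ contains a window $Z(x_0,c_0,c_0)$. For $x\in D$ and $a,b\in(0,1]$, the set $Z(x,a,b)\cap\Omega$ contains a window $Z(x',c_0a,c_0b)$.
2. A window with $a^mb^q\ge(\log n)^2/n$ contains at most $C_Dna^mb^q$ design points. If it lies in $\Omega$, it contains at least $na^mb^q/C_D$.

Constants $c,C$ below depend only on $d,\nu,\sigma$ and the constants in these assumptions. The schedule is defined by $\rho_0=1$ and $\rho_{k+1}=\varphi(\rho_k)$, where

$$\varphi(t)=\max\big\{\eta\,t^{1+q\tau/2},\ \rho_\infty^{1-\alpha}t^{\alpha}\big\},\qquad \eta=\frac{\lambda^{\tau/2}}{\sqrt\mu},\qquad \rho_\infty=\frac{\mu^{-m/(4\nu-4)}}{\sqrt n}. \tag{3.1}$$

For large $n$ it decreases to $\rho_\infty$. The algorithm makes no use of it. The exceptional probabilities are

$$\delta(k)=\exp(-n^{c_k})\quad(k<\infty),\qquad \delta(\infty)=C\exp\big(-c\,\mu^{-m/(2\nu-2)}\big),$$

where $c_k>0$ does not depend on $n$.

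**Theorem 1.** *Let Assumptions 1–5 hold and fix $k^*\in\mathbb N\cup\{\infty\}$. For $n$ large enough, with probability at least $1-\delta(k^*)$,*
$$C^{-1}(P+\rho_k^2Q)\preceq M_k\preceq C\,(P+\rho_k^2Q)\qquad\text{for all integers }0\le k\le k^*.$$

**Theorem 2.** *Let Assumptions 1–5 hold. There is an integer $k_1=k_1(\nu,d)$ such that, for each fixed $k\ge k_1$, all large $n$ and all $z\ge1$,*
$$\mathbf P\Big(\|\hat P_k-P\|>\frac{Cz}{\sqrt n}\Big)\le e^{-z^2}+\delta(k).$$
*Moreover, for all large $n$ and all $z\ge1$,*
$$\mathbf P\Big(\sup_{k\ge k_1\log\log n}\|\hat P_k-P\|>\frac{Cz}{\sqrt n}\Big)\le e^{-z^2}+\delta(\infty).$$

For a random design, complete $\Theta$ to an orthogonal matrix $(\Theta,\Theta_\perp)$ and put $U=\Theta^TX$, $W=\Theta_\perp^TX$. Define
$$\Sigma(u)=\operatorname{Cov}(W\mid U=u),\qquad \pi(u)=\mathbf P(X\in D\mid U=u),\qquad G=\mathbf E\,\pi(U)\nabla g(U)\nabla g(U)^T.$$

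**Theorem 3.** *Let Assumptions 1–3 and 5.1 hold, with $g$, $\Theta$, $D$ and $\Omega$ fixed. Let the $X_i$ be i.i.d. and independent of the errors, with a fixed density that is bounded above and away from zero on $\Omega$ and vanishes elsewhere. Suppose $G$ is invertible. Then, for each fixed $k\ge k_1$,*
$$\Theta_\perp^T\hat P_k\Theta=\frac1n\sum_{i=1}^n\varepsilon_i\,\pi(U_i)\Sigma(U_i)^{-1}\big(W_i-\mathbf E[W_i|U_i]\big)\nabla g(U_i)^TG^{-1}+o_{\mathbf P}(n^{-1/2}). \tag{3.2}$$
*If $\mu\to0$, then (3.2) also holds uniformly over all $k\ge k_1\log\log n$. In either case $\sqrt n\operatorname{vec}(\Theta_\perp^T\hat P_k\Theta)$ is asymptotically normal, with mean zero and covariance*
$$\sigma^2\,\mathbf E\Big[\pi(U)^2\,\big(G^{-1}\nabla g(U)\nabla g(U)^TG^{-1}\big)\otimes\Sigma(U)^{-1}\Big]. \tag{3.3}$$

### 3.1 Comments

For $m=1$ and $\nu=3/2$, Assumption 3 asks for a square-integrable second derivative. Since only the values of $g$ on a compact set matter, this covers the links of Hristache, Juditsky and Spokoiny (2001). Assumption 4 does not require a nonzero average derivative. For general $m$, any smoothness above $1+m/2$ is covered by a suitable $\nu$. For $2\le m\le4$ this is more than the two derivatives used by Dalalyan et al. (2008).

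Assumption 5.1 holds for every $\mathcal S$ if $D$ has an interior point and lies at positive distance from the complement of $\Omega$. It holds with no trimming, $D=\Omega$, if $\Omega$ is the product of a convex body in $\mathcal S$ and a convex body in $\mathcal S^\perp$.

Assumption 5.2 holds with probability tending to one for the designs of Theorem 3. Indeed, windows form a Vapnik–Chervonenkis class, so the relative deviation inequalities for such classes apply. No assumption involves the random iterates.

For $m=1$, the covariance (3.3) has the form found by Xia (2006) for the local linear outer product estimator. Suppose that $D=\Omega$ and $\Sigma(u)$ is constant, as happens when $U$ and $W$ are independent. Then (3.3) equals $\sigma^2G^{-1}\otimes\Sigma^{-1}$, the semiparametric efficiency bound (see Ma and Zhu, 2014).

On the event of Theorem 1, the metric does not tend to a matrix of rank $m$. Its $q$ small eigenvalues reach the order $\rho_\infty^2$ after about $\log\log n$ steps and stay there. If $\mu\to0$, this event has probability tending to one, and the time at which one stops afterwards does not affect the limit law.

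The results have three limits.

- The dimension $d$ is fixed.
- The Laplace kernel, $\nu=1/2$, is common in practice but is not covered. Both $\eta\to0$ and $0<\alpha<1$ require $\nu>1$.
- For a constant ridge and an infinite run, $\delta(\infty)$ is small when $\mu$ is small, but it does not tend to zero with $n$.

## 4 Implementation

One pass solves one $n\times n$ linear system and costs $O(n^3+n^2d+nd^2)$ operations. Theorem 2 needs a number of passes that does not grow with $n$, and no optimization over subspaces is involved.

Any constant $\mu$ is admissible for a fixed number of passes. For an open-ended run one may take $\mu=1/\log n$. Neither choice uses $m$, $\sigma$ or the design density. The proof of Theorem 2 also shows that $\hat P_k$ has rank $m$ outside the exceptional event, so the procedure estimates the number of indices. We report no simulations.

## 5 Proofs

The algorithm commutes with rotations. We may therefore write $x=(u,w)\in\mathbb R^m\times\mathbb R^q$, $X_i=(U_i,W_i)$ and $f(x)=g(u)$. Throughout, $n$ is large.

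Put $\|e\|_n^2=n^{-1}\sum_ie(X_i)^2$, and let $\|e\|_D^2$ be the same sum restricted to $X_i\in D$. The Fourier transform of $e$ is $\tilde e$. In any dimension, $\chi$ denotes a smooth function with values in $[0,1]$ that equals 1 on the ball of radius 2 and vanishes outside the ball of radius 3.

Let $h_*=\lambda^{1/(2s)}$. For $t\in(0,1]$ define
$$h=\big(\lambda(t\vee h_*)^q\big)^{1/(2r)},\qquad b=\frac{h}{t\vee h_*},\qquad N=h^{-m}b^{-q},\qquad J(t)=nb^2\varphi(t)^2 .$$
Here $h$ and $b$ are the sides of the effective window of the ridge estimate in the metric $P+t^2Q$. Using $2r=2s+q$ and Assumption 1, one checks that
$$h_*\le h\le b\le1,\qquad h^{2\nu}=\lambda N,\qquad \frac{N}{nh^2}=\frac{h^{2\nu-2}}\mu\le\eta^2\le n^{-4\tau/5}. \tag{5.1}$$
In particular, Assumption 5.2 applies to all windows of volume at least $c/N$. The two branches of $\varphi$ cross at $h_*$, and
$$J(t)=N\ \text{ for }t\ge h_*;\qquad J(t)=(t^2/\lambda)^\alpha\le N,\quad h=h_*,\quad b=1\ \text{ for }t\le h_*. \tag{5.2}$$
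Thus $\varphi$ and $J$ are continuous piecewise power functions with positive exponents.

### 5.1 Proof of Theorem 1

Since $s>1+m/2$, we have $|\nabla g|^2\le G_1$ for a constant $G_1$. Put $A=\max\{1,4/G_0,2G_1\}$.

For $M\succ0$, let $R^2$ be its lower right $q\times q$ block, with $R\succ0$. Let $\rho_-(M)$ and $\rho_+(M)$ be the smallest and largest eigenvalues of $R$. Define
$$\mathcal M=\{M\succ0:\ M\succeq A^{-1}P,\ \ PMP\preceq AP,\ \ \rho_+\le1\},$$
$$\mathcal M(t,B)=\{M\in\mathcal M:\ t/B\le\rho_-\le\rho_+\le Bt\},\qquad \kappa(M)=\frac{\rho_+\vee h_*}{\rho_-\vee h_*}.$$

For $M\in\mathcal M$ we have the three inequalities
$$x^TMx\le2A|u|^2+2|Rw|^2,\qquad |u|^2\le A\,x^TMx,\qquad |Rw|^2\le2x^TMx+2A|u|^2.$$
Hence
$$c\,(|u|^2+|Rw|^2)\le x^TMx\le C\,(|u|^2+|Rw|^2). \tag{5.3}$$

As in Hristache, Juditsky and Spokoiny (2001), we handle the reuse of the sample by studying one pass uniformly in its input.

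**Proposition 1.** *There is a nondecreasing function $\Gamma\ge1$, not depending on $n$, with the following property. Fix $B\ge1$. For large $n$ and any $t\in[\rho_\infty,1]$, with probability at least $1-C_Be^{-c_BJ(t)}$, every $M\in\mathcal M(t,B)$ satisfies:*

1. *$\Phi(M)\in\mathcal M$, and $\|\partial_v(\hat f_M-f)\|_D\le C_B\eta$ for all unit vectors $v\in\mathcal S$;*
2. *with $\Gamma=\Gamma(\kappa(M))$,*
$$\Gamma^{-1}\varphi(\rho_-(M))\le\rho_-(\Phi(M))\le\rho_+(\Phi(M))\le\Gamma\,\varphi(\rho_+(M)).$$

The proposition is proved in Section 5.2. We now deduce the theorem.

By (3.1), $\rho_{k+1}\le\eta(\rho_k\vee h_*)$. Since $h_*\ge1/n$, (5.1) gives an integer $k_0=k_0(\nu,d)$ such that
$$\rho_k\le\eta h_*\quad\text{for }k\ge k_0. \tag{5.4}$$
Define constants by
$$B_0=1,\qquad B_{k+1}=\Gamma(B_k^2)B_k^{1+q},\qquad B=B_{k_0}\vee\Gamma(1)^{1/(1-\alpha)}.$$

Apply Proposition 1, with $2B$ in place of $B$, at all points $t=2^j\rho_{k^*}\le1$, $j\ge0$. Since $J(2^jt)\ge2^{cj}J(t)$, the total exceptional probability is at most $Ce^{-cJ(\rho_{k^*})}$. Outside this event, the conclusions of the proposition hold on $\mathcal M(\rho_k,B)$ for every $k\le k^*$.

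We claim that then
$$M_k\in\mathcal M(\rho_k,B)\quad\text{for all }k\le k^*. \tag{5.5}$$
We have $M_0\in\mathcal M(1,1)$, and the exponents of $\varphi$ are at most $1+q$. Induction therefore gives $M_k\in\mathcal M(\rho_k,B_k)$ for $k\le k_0\wedge k^*$.

Now let $k_0\le k<k^*$ and $M_k\in\mathcal M(\rho_k,B)$. By (5.4), $B\rho_k\le h_*$. So $\kappa(M_k)=1$, and only the second branch of $\varphi$ is used. Consequently $M_{k+1}\in\mathcal M(\rho_{k+1},\Gamma(1)B^\alpha)$. Since $\Gamma(1)B^\alpha\le B$, this proves (5.5). Together with (5.3), it gives the matrix inequalities of the theorem.

It remains to evaluate the probability. We have $J(\rho_\infty)=n\rho_\infty^2=\mu^{-m/(2\nu-2)}\ge c$. For finite $k^*$, (3.1) gives $\rho_{k^*}/\rho_\infty\ge\rho_\infty^{-\alpha^{k^*}}$. As $\rho_\infty\le h_*$, it follows that $J(\rho_{k^*})$ exceeds a positive power of $n$. ∎

### 5.2 Proof of Proposition 1

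For $M\succ0$, the reproducing kernel Hilbert space of $K_M$ is $H^r=H^r(\mathbb R^d)$, with norm
$$\|e\|_M^2=c_{\nu,d}\,(\det M)^{1/2}\int|\tilde e(\omega)|^2(1+\omega^TM^{-1}\omega)^r\,d\omega. \tag{5.6}$$
Put $\|e\|_*^2=\|e\|_n^2+\lambda\|e\|_M^2$. For a function $\phi$ on the design, let $S_M\phi$ be the minimizer of $\|\phi-e\|_n^2+\lambda\|e\|_M^2$ over $e\in H^r$. Then $\hat f_M=S_MY$, and $\langle S_M\phi,e\rangle_*=\langle\phi,e\rangle_n$ for all $e\in H^r$. It follows that
$$\|S_M\phi\|_*\le\|\phi\|_n,\qquad \|S_Me-e\|_*\le\sqrt\lambda\,\|e\|_M. \tag{5.7}$$
If a linear functional $L$ has representer $\psi_M$ for $\langle\cdot,\cdot\rangle_*$, then
$$L(S_M\phi)=\langle\psi_M,\phi\rangle_n,\qquad \operatorname{Var}L(S_M\varepsilon)\le\frac{\sigma^2}{n}\|\psi_M\|_*^2. \tag{5.8}$$

In Lemmas 1–3 we fix $M\in\mathcal M$. We put $\rho=\rho_+\vee h_*$ and evaluate $h,b,N$ at $t=\rho_+$. *The constants in these three lemmas may also depend on an upper bound for $\kappa=\kappa(M)$, but on nothing else about $M$.*

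Let $\zeta(x)=(u,Rw)$, and write each $e\in H^r$ as $F\circ\zeta$. By (5.3) and (5.6), $\|e\|_M\asymp\|F\|_{H^r}$. For $\ell\ge h_*$ we have
$$1\wedge\frac\ell{\rho_-}=1\wedge\frac{\ell}{\rho_-\vee h_*}\le\kappa\Big(1\wedge\frac\ell\rho\Big). \tag{5.9}$$

We use the Bramble–Hilbert lemma, including its fractional form (Dupont and Scott, 1980), together with the Sobolev embedding. For a ball $\mathbb B\subset\mathbb R^d$ of radius $\ell$, they give a polynomial $p$ of degree less than $r$ such that
$$\sup_{\mathbb B}|F-p|+\ell\sup_{\mathbb B}|\nabla(F-p)|\le C\ell^\nu|F|_{r,\mathbb B}. \tag{5.10}$$
Here $|F|_{r,\mathbb B}$ is the Sobolev–Slobodeckij seminorm of order $r$. Its square is the integral over $\mathbb B$, or over $\mathbb B\times\mathbb B$, of a nonnegative function whose total integral is at most $C\|F\|_{H^r}^2$.

The first lemma is an anisotropic version of the sampling inequalities of Narcowich et al. (2005).

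**Lemma 1.** *Put $|v|_*=|Pv|/h+|Qv|/b$. For all $e\in H^r$, $v\in\mathbb R^d$ and $x\in D$,*
$$\|\partial_ve\|_D\le C|v|_*\|e\|_*,\qquad |\partial_ve(x)|\le C\sqrt N\,|v|_*\|e\|_*. \tag{5.11}$$
*If $v\perp\mathcal S$ and $J(\rho_+)\ge1$, the second bound holds with $J(\rho_+)$ in place of $N$.*

**Proof:** Call $x$ *regular* if $Z\cap\Omega$ contains a window with sides $c_0h/2$ and $c_0b/2$, where $Z=Z(x,h,b)$. All points of $D$ are regular. For a regular point $x$ and a polynomial $p$ of degree less than $r$, we claim that
$$|\partial_vp(x)|^2\le C|v|_*^2\sup_Z p^2\le C|v|_*^2\,\frac Nn\sum_{X_i\in Z}p(X_i)^2. \tag{5.12}$$

To see this, rescale $Z$ to unit size and use the equivalence of norms on polynomials. This gives the first inequality. It also shows that $|p|\ge c\sup_Z|p|$ at some point of the concentric half of the inner window, and that $p$ has Lipschitz constant at most $C\sup_Z|p|$. Thus $|p|\ge c'\sup_Z|p|$ on a window in $Z\cap\Omega$ with sides $c''h$ and $c''b$. That window contains at least $cn/N$ design points, which proves (5.12).

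The map $\zeta$ sends $Z$ into the ball $\mathbb B_x$ of radius $2h$ about $\zeta(x)$. Also $|\zeta(v)|\le h|v|_*$. Take $p$ from (5.10) on $\mathbb B_x$ and apply (5.12) to $p\circ\zeta$. Since $h^{2\nu}=\lambda N$ and $Z$ contains at most $Cn/N$ design points,
$$|\partial_ve(x)|^2\le C|v|_*^2N\,E(x),\qquad E(x)=\frac1n\sum_{X_i\in Z(x,h,b)}e(X_i)^2+\lambda|F|_{r,\mathbb B_x}^2. \tag{5.13}$$
As $E(x)\le C\|e\|_*^2$, the pointwise bound follows.

Next integrate $E(x)$ over $\Omega$, against either the empirical measure or Lebesgue measure. For each $i$, the set $\{x:X_i\in Z(x,h,b)\}$ has measure at most $C/N$. For each $y$, the set $\{x\in\Omega:y\in\mathbb B_x\}$ lies in a window with sides $Ch$ and $Cb$, by (5.9). It therefore obeys the same bound. By Fubini's theorem, for both measures,
$$N\int_\Omega E\le C\|e\|_*^2. \tag{5.14}$$
This proves the first bound in (5.11).

By (5.2), the last assertion needs proof only when $\rho_+<h_*$. In that case $h=h_*$ and $b=1$. Let $v\perp\mathcal S$ be a unit vector and put
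$$\ell=(\sqrt\lambda/\rho_+)^{1/(s-1)}=J(\rho_+)^{-1/m}\in[h_*,1].$$
The set $Z(x,\ell,1)\cap\Omega$ contains a window with sides $c_0\ell$ and $c_0$. Let $Z'$ be its concentric half. Every point of $Z'$ is regular, so (5.13) and (5.14) give $\int_{Z'}|\partial_ve|^2dx\le C\|e\|_*^2$.

On the other hand, $\zeta$ maps $Z(x,\ell,1)$ into a ball of radius $2\ell$. By (5.10), on $Z(x,\ell,1)$ the function $\partial_ve$ differs from a polynomial by at most
$$C\rho_+\ell^{\nu-1}\|F\|_{H^r}\le C\rho_+\ell^{\nu-1}\lambda^{-1/2}\|e\|_*=C\ell^{-m/2}\|e\|_*.$$
The value of this polynomial at $x$ is at most $C$ times its root mean square over $Z'$. Since $Z'$ has volume $c\ell^m$, we obtain $|\partial_ve(x)|\le C\ell^{-m/2}\|e\|_*$. ∎

We next bound the bias.

**Lemma 2.** *There is $f_M\in H^r$ with $Q\nabla f_M=0$ on $\Omega$ and*
$$\lambda\|f_M\|_M^2\le Ch^{2s},\qquad \|f-f_M\|_n^2\le Ch^{2s}\int_{|\omega|>1/h}|\tilde g(\omega)|^2|\omega|^{2s}d\omega. \tag{5.15}$$
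*Moreover, for all $v$,*
$$\|\partial_v(S_Mf-f)\|_D\le C\eta|Pv|+Ch^sb^{-1}|Qv|. \tag{5.16}$$

**Proof:** Let $g_h$ be the part of $g$ with frequencies $|\omega|\le1/h$. Put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $a_\omega=\rho\vee\langle\omega\rangle^{-1}$. Let $F(y_1,y_2)$ be the function whose Fourier transform in $y_1$ is $\tilde g_h(\omega)\chi(y_2/a_\omega)$. Then $f_M=F\circ\zeta$ equals $g_h(u)$ for $|w|\le2$.

We have $1/a_\omega\le\langle\omega\rangle$, and $a_\omega\langle\omega\rangle\le2/b$ for $|\omega|\le1/h$. Therefore
$$\|F\|_{H^r}^2\le C\int|\tilde g_h|^2a_\omega^q\langle\omega\rangle^{2s+q}d\omega\le Cb^{-q}.$$
Since $\lambda b^{-q}=h^{2s}$, this is the first bound in (5.15).

Partition $\mathbb R^m$ into cubes of side $h$. Each contains at most $Cnh^m$ of the $U_i$. The Sobolev embedding on each rescaled cube gives
$$\|f-f_M\|_n^2\le Ch^m\sum_{\rm cubes}\sup|g-g_h|^2\le C\int_{|\omega|>1/h}|\tilde g|^2\langle h\omega\rangle^{2s}d\omega .$$
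This is the second bound.

By (5.7) and (5.15), $\|S_Mf-f_M\|_*\le Ch^s$. Lemma 1 then gives $\|\partial_v(S_Mf-f_M)\|_D\le Ch^s|v|_*$. Finally, the Cauchy–Schwarz inequality gives $\sup|\nabla(g-g_h)|\le Ch^{\nu-1}$. Since $h^{s-1}\le h^{\nu-1}\le C\eta$, (5.16) follows. ∎

The lower bound in the next lemma is what prevents collapse. Put $V_M(v)=\mathbf E\|\partial_vS_M\varepsilon\|_D^2$.

**Lemma 3.** *There is a constant $J_0\ge1$ such that, if $J(\rho_-)\ge J_0$, then for all unit vectors $v\perp\mathcal S$,*
$$c\,\varphi(\rho_-)^2\le V_M(v)\le C\varphi(\rho_+)^2.$$

**Proof:** By (5.8) and the last assertion of Lemma 1, $V_M(v)\le CJ(\rho_+)/(nb^2)=C\varphi(\rho_+)^2$.

For the lower bound, we construct many orthogonal inputs whose derivative in direction $v$ survives smoothing. With a constant $C_*\ge1$ to be chosen, put
$$\ell=C_*h\,(\rho/\rho_-)^{1/(s-1)},\qquad \beta=1\wedge(\ell/\rho)\ge b.$$
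There are two cases.

- If $\rho_-\ge h_*$, then $\ell\le CC_*h\to0$.
- If $\rho_-<h_*$, then $h\le\rho=\kappa h_*$. Hence $\ell\le CC_*J(\rho_-)^{-1/m}$ and $b\ge1/\kappa$.

In both cases $\beta\le CC_*b$. Also $\ell\le c_0/2$, provided $J_0$ is chosen large after $C_*$.

Take a grid through $x_0$ with step $7\ell$ in $u$ and step $7\ell/\rho_-$ in $w$. Let $x_j=(u_j,w_j)$ be its points in $Z(x_0,c_0/2,c_0/2)$. By (5.9), there are at least $c\ell^{-m}\beta^{-q}$ of them. The functions
$$e_j(x)=v^T(x-x_j)\,\chi\big(\zeta(x-x_j)/\ell\big)$$
have disjoint supports and three further properties.

First, $\partial_ve_j=1$ on $Z(x_j,\ell,c_0\beta/2)\subset D$. Hence $\|\partial_ve_j\|_D^2\ge c\ell^m\beta^q$.

Second, by (5.9), on $\Omega$ the function $e_j$ is bounded by $C\beta$ and supported in $Z(x_j,3\ell,C\beta)$. Hence $\|e_j\|_n^2\le C\ell^m\beta^{q+2}$.

Third, scaling gives $\|e_j\|_M\le C\ell^{1-\nu}/\rho_-$. By (5.7), (5.11) and the identity $\lambda=h^{2s}b^q$,
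$$\|\partial_v(S_Me_j-e_j)\|_D^2\le\frac{C\lambda\ell^{2-2\nu}}{b^2\rho_-^2}=C\,C_*^{2-2s}\,\ell^mb^q.$$

The constants $c,C$ in these three bounds do not depend on $C_*$. We can therefore fix $C_*$ so that $\|\partial_vS_Me_j\|_D^2\ge c\ell^m\beta^q$. The $e_j$ are orthogonal for $\langle\cdot,\cdot\rangle_n$, so
$$V_M(v)\ge\frac{\sigma^2}n\sum_j\frac{\|\partial_vS_Me_j\|_D^2}{\|e_j\|_n^2}\ge\frac{c}{n\ell^m\beta^{q+2}}\ge\frac{cN}{nb^2}\Big(\frac{\rho_-}\rho\Big)^{2\alpha}=c\,\varphi(\rho)^2\Big(\frac{\rho_-}\rho\Big)^{2\alpha}.$$
Since $\varphi(t)/t^\alpha$ is nondecreasing, the right side is at least $c\,\varphi(\rho_-)^2$. ∎

From now on $M$ ranges over $\mathcal M(t,B)$, and constants may depend on $B$. We evaluate $h,b,N$ at $t$, which changes them by bounded factors. Put $\Lambda=P+t^{-1}Q$ and
$$\Delta(M,M')=\|\Lambda(M-M')\Lambda\|.$$
By (5.3), the spectra of the matrices $\Lambda M\Lambda$ lie in $[c,C]$. In particular, the norms $\|\cdot\|_*$ for different $M$ are uniformly equivalent.

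**Lemma 4.** *Let $L$ be a nonrandom linear map from $(H^r,\|\cdot\|_*)$ to a Euclidean space, with Hilbert–Schmidt norm at most $\mathsf a$ and operator norm at most $\mathsf b$. Put $\xi(M)=\sqrt n\,LS_M\varepsilon$ and*
$$\Xi=\sup_M|\xi(M)|+\sup_{M\ne M'}\frac{|\xi(M)-\xi(M')|}{\Delta(M,M')^{1/2}}.$$
*Then, for all $z\ge0$:*

1. $\mathbf E|\xi(M)-\xi(M')|^2\le C\mathsf a^2\Delta(M,M')^2$;
2. $\mathbf P\big(\Xi>C(\mathsf a+z\mathsf b)\big)\le e^{-z^2}$;
3. *for each $M$, $\ \mathbf P\big(\big||\xi(M)|-(\mathbf E|\xi(M)|^2)^{1/2}\big|>C(1+z)\mathsf b\big)\le2e^{-z^2}$.*

**Proof:** Write $\Delta=\Delta(M,M')$. We have $M'\preceq(1+C\Delta)M$, and the same with $M$ and $M'$ exchanged. So (5.6) gives
$$|\langle e,e'\rangle_M-\langle e,e'\rangle_{M'}|\le C\Delta\|e\|_M\|e'\|_M.$$
Let $\psi_M,\psi_{M'}$ be the representers of one functional. In the inner product belonging to $M'$,
$$\langle\psi_M-\psi_{M'},e\rangle_*=\lambda\big(\langle\psi_M,e\rangle_{M'}-\langle\psi_M,e\rangle_M\big).$$
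Hence $\|\psi_M-\psi_{M'}\|_*\le C\Delta\|\psi_M\|_*$. Applying this and (5.8) to each coordinate of $L$ proves part 1, and also $\mathbf E|\xi(M)|^2\le C\mathsf a^2$. Applying it to the functional $\langle\phi,\cdot\rangle_n$ gives
$$\|(S_M-S_{M'})\phi\|_*\le C\Delta\|\phi\|_n. \tag{5.17}$$

The set $\mathcal M(t,B)$ has $2^{-j}$-nets with at most $C2^{jd^2}$ points. Let $\omega_j$ be the largest increment of $\xi$ between points of the $j$th and $(j+1)$th nets at distance at most $C2^{-j}$. Part 1 and the Gaussian maximal inequality give $\mathbf E\omega_j\le C\mathsf a2^{-j}\sqrt{j+1}$. Chaining yields
$$\mathbf E\,\Xi\le C\mathsf a+C\sum_{j\ge0}2^{j/2}\,\mathbf E\omega_j\le C\mathsf a.$$

By (5.7) and (5.17), both $\Xi$ and $|\xi(M)|$ are $C\mathsf b$-Lipschitz functions of the vector $\varepsilon$. Parts 2 and 3 now follow from Gaussian concentration and the Gaussian Poincaré inequality (Boucheron et al., 2013). ∎

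We can now prove the proposition. Write $J=J(t)$ and $\varphi=\varphi(t)=\sqrt{J/n}/b$. We may assume that $J$ exceeds any given constant depending on $B$, since otherwise the statement is empty for large $C_B$. Lemma 3 then applies, and $V_M(v)\asymp\varphi^2$ for unit $v\perp\mathcal S$.

We apply Lemma 4 to three maps, whose values are measured in $\|\cdot\|_D$. Lemma 1 bounds their norms: the pointwise bound controls $\mathsf a$ and the averaged bound controls $\mathsf b$.

*(a) Derivatives along $\mathcal S$.* For $L=P\nabla$ we have $\mathsf a\le C\sqrt N/h$ and $\mathsf b\le C/h$. Take $z=\sqrt J\le\sqrt N$, and use (5.1) and (5.16). With probability at least $1-e^{-J}$, for all $M$,
$$\|\partial_v(\hat f_M-f)\|_D\le C\eta|v|,\qquad v\in\mathcal S. \tag{5.18}$$

*(b) Size of the derivatives across $\mathcal S$.* For $L=Q\nabla$ we have $\mathsf a\le C\sqrt J/b$ and $\mathsf b\le C/b$. Consider the two functions
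$$(M,v)\mapsto\|\partial_vS_M\varepsilon\|_D/\varphi,\qquad (M,v)\mapsto V_M(v)^{1/2}/\varphi,$$
where $v\perp\mathcal S$ is a unit vector. By parts 1 and 2 of Lemma 4, with probability at least $1-e^{-J}$ both are $\frac12$-Hölder with constant $C$.

Take a net of small constant mesh; its cardinality is bounded. At each of its points apply part 3 to $L=\partial_v$, with $z=c\sqrt J$ and $c$ small. With probability at least $1-Ce^{-cJ}$, for all $M$ and $v\perp\mathcal S$,
$$\big|\,\|\partial_vS_M\varepsilon\|_D-V_M(v)^{1/2}\big|\le\tfrac1{20}V_M(v)^{1/2}. \tag{5.19}$$

*(c) Their correlation with the signal.* Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle_D$, onto the $m$-dimensional space $\{\partial_vf:v\in\mathcal S\}$. The map $L=\Pi Q\nabla$ has rank at most $mq$, so both of its norms are at most $C/b$. Hence, with probability at least $1-e^{-z^2}$, for all $M$,
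$$\|\Pi\partial_vS_M\varepsilon\|_D\le\frac{C(1+z)}{b\sqrt n}|v|,\qquad v\perp\mathcal S. \tag{5.20}$$
For $z=c\sqrt J$ with $c$ small, the right side is at most $\frac1{20}V_M(v)^{1/2}$.

The bias across $\mathcal S$ is also negligible. Indeed, $(h^s/b)^2/\varphi^2=\mu h^mN/J$. This ratio equals $\mu h^m\to0$ for $t\ge h_*$, and $\mu/J$ for $t\le h_*$. So (5.16) gives $\|\partial_vS_Mf\|_D\le\frac1{20}V_M(v)^{1/2}$ for $v\perp\mathcal S$.

Now let $v=v_1+v_2$ with $v_1\in\mathcal S$ and $v_2\perp\mathcal S$, and put $\gamma_j=\partial_{v_j}\hat f_M$. The bounds above and Assumption 4 give
$$\tfrac12G_0|v_1|^2\le\|\gamma_1\|_D^2\le2G_1|v_1|^2,$$
$$0.9\,V_M(v_2)^{1/2}\le\|\gamma_2\|_D\le1.1\,V_M(v_2)^{1/2},\qquad \|\Pi\gamma_2\|_D\le\tfrac19\|\gamma_2\|_D. \tag{5.21}$$
By (5.18), $\gamma_1$ is within $C\eta|v_1|$ of the range of $\Pi$. Therefore $|\langle\gamma_1,\gamma_2\rangle_D|\le\frac12\|\gamma_1\|_D\|\gamma_2\|_D$, and
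$$v^T\Phi(M)v=\|\gamma_1+\gamma_2\|_D^2\ge\tfrac12\big(\|\gamma_1\|_D^2+\|\gamma_2\|_D^2\big).$$
Thus $\Phi(M)\succ0$, $\Phi(M)\succeq G_0P/4$ and $P\Phi(M)P\preceq2G_1P$. Also $\rho_+(\Phi(M))\le C\varphi\le C\eta\le1$. Together with (5.18), this proves part 1 of the proposition.

Part 2 follows from (5.21) and Lemma 3. The constants in (5.21) are absolute, and those of Lemma 3 depend on $M$ only through $\kappa(M)$. So $\Gamma$ does not depend on $B$. ∎

### 5.3 Proof of Theorem 2

Since $1-\alpha\ge\tau$, Assumption 1 gives $\rho_\infty^2/\lambda=\mu^{-1/(1-\alpha)}\le n^{\tau/5}$. For $k\ge k_0$,
$$\rho_k/\rho_\infty=(\rho_{k_0}/\rho_\infty)^{\alpha^{k-k_0}}\le n^{(1-\tau)^{k-k_0}}.$$
We can therefore choose $k_1=k_1(\nu,d)>k_0$ so that $\rho_{k-1}\le n^{\tau/5}\sqrt\lambda$ for $k\ge k_1$, and $\rho_{k-1}\le2\rho_\infty$ for $k\ge k_1\log\log n$.

Put $t=\rho_{k-1}$ for the first assertion and $t=\rho_\infty$ for the second. In both cases
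$$t\le n^{\tau/5}\sqrt\lambda,\qquad t\le\eta h_*. \tag{5.22}$$
Outside an event of probability $\delta(k)$ or $\delta(\infty)$, respectively, all the relevant matrices $M=M_{k-1}$ lie in $\mathcal M(t,2B)$, and Proposition 1 holds on this set. There $b=1$ and $h^s=\sqrt\lambda$.

For unit vectors $v_1\in\mathcal S$ and $v_2\perp\mathcal S$, define the functional
$$L(e)=\langle\partial_{v_2}e,\partial_{v_1}f\rangle_D .$$
We have $\|\partial_{v_2}\hat f_M\|_D\le Ct$. By (5.18), (5.1) and (5.22),
$$v_2^TM_kv_1=L(\hat f_M)+O(\eta t)=L(\hat f_M)+o(n^{-1/2}). \tag{5.23}$$
By (5.16) and (5.20), with probability at least $1-e^{-z^2}$,
$$\sup_{M\in\mathcal M(t,2B)}|L(\hat f_M)|\le C\sqrt\lambda+C(1+z)/\sqrt n\le Cz/\sqrt n,$$
simultaneously for all $v_1,v_2$.

The matrix $PM_kP$ has $m$ eigenvalues at least $1/A$, and its other eigenvalues vanish. Moreover $\|M_k-PM_kP\|\le Ct$. The $q$ smallest eigenvalues of $M_k$ are at most $Ct^2$, and $t^2=o(n^{-1/2})$. So $\hat P_k$ is the projector for the $m$ largest eigenvalues. First-order perturbation of a spectral projector gives
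$$\hat P_k=P+T+T^T+O(t^2),\qquad T=QM_kP\,(PM_kP)^{+}, \tag{5.24}$$
where $^+$ denotes the pseudoinverse. Both assertions follow from (5.23) and (5.24). ∎

### 5.4 Proof of Theorem 3

Assumptions 4 and 5.2 hold with probability tending to one, so Section 5.3 applies conditionally on the design. We keep its notation. In both cases of the theorem $J(t)\to\infty$, that is, $\lambda/t^2\to0$. All bounds below are uniform over $M\in\mathcal M(t,2B)$.

Regard $v_1$ and $v_2$ as vectors of $\mathbb R^m$ and $\mathbb R^q$, and put
$$\psi(x)=\pi(u)\,\partial_{v_1}g(u)\;v_2^T\Sigma(u)^{-1}\big(w-\mathbf E[W|U=u]\big).$$
This function is bounded. Indeed, let $a\to0$ in Assumption 5.1. By compactness, the section of $\Omega$ through any point of $D$ contains a $q$-dimensional ball of radius $c_0$. Hence $\Sigma(u)\succeq cI$ wherever $\pi(u)>0$. Elsewhere we set $\psi=0$.

By (5.18) and the law of large numbers, the upper left block of $M_k$ tends to $G$. In view of (5.23) and (5.24), it is enough to prove
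$$L(\hat f_M)=\langle\psi,\varepsilon\rangle_n+o_{\mathbf P}(n^{-1/2}). \tag{5.25}$$

**Lemma 5.** *The representer $\psi_M$ of $L$ satisfies $\ \sup_M\big(\|\psi_M-\psi\|_n^2+\lambda\|\psi_M\|_M^2\big)=o_{\mathbf P}(1)$.*

**Proof:** We first show that
$$\|\psi_M-S_M\psi\|_*=\sup_{\|e\|_*\le1}|L(e)-\langle\psi,e\rangle_n|=o_{\mathbf P}(1). \tag{5.26}$$
Let $e=F\circ\zeta$ with $\|e\|_*\le1$, so that $\|F\|_{H^r}\le C\lambda^{-1/2}$. Put $e_0(u)=F(u,0)$ and $e_1(u)=R\,\nabla_{y_2}F(u,0)$. Since $\tau<1\wedge(\nu-1)$, the space $H^r$ embeds in $C^{1,\tau}$. Hence, uniformly on $\Omega$,
$$|e-e_0-e_1^Tw|+|\partial_{v_2}e-e_1^Tv_2|\le Ct^{1+\tau}\lambda^{-1/2}\le Cn^{2\tau/5}\lambda^{\tau/2}\to0.$$
Also $|e_1|\le Cn^{\tau/5}$, and therefore $\|e_0\|_n\le Cn^{\tau/5}$. We obtain
$$\langle\psi,e\rangle_n-L(e)=\langle\psi,e_0\rangle_n+\frac1n\sum_i\vartheta_i^Te_1(U_i)+o(1), \tag{5.27}$$
where $\vartheta_i=\psi(X_i)W_i-1_D(X_i)\,\partial_{v_1}g(U_i)\,v_2$. By the choice of $\psi$, both $\psi(X_i)$ and $\vartheta_i$ are bounded and have conditional mean zero given $U_i$.

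Evaluation of a first derivative at a point is a bounded functional on $H^r$, uniformly in the point. Each functional $F\mapsto n^{-1}\sum_i\vartheta_{ij}\,\partial_lF(U_i,0)$ is thus an average of independent, centred, bounded elements of a Hilbert space. Its norm is $O_{\mathbf P}(n^{-1/2})$. So the second term on the right of (5.27) is $O_{\mathbf P}(n^{\tau/5-1/2})$.

For the first term, cover the unit ball of $\mathbb R^m$ by cubes of side $\ell=h_*/\log n$. Let $\mathcal P$ be the space of piecewise polynomials of degree less than $r$ on these cubes. Apply (5.10) on balls of $\mathbb R^d$ circumscribed about the cubes; these balls have bounded overlap. This gives $p\in\mathcal P$ with
$$\|e_0-p\|_n^2\le C\ell^{m+2\nu}\|F\|_{H^r}^2\le C(\log n)^{-2s}.$$
Given the $U_i$, the projection of $\psi$ onto $\mathcal P$ in $\|\cdot\|_n$ has expected squared norm at most $C/(n\ell^m)\le C\eta^2(\log n)^m$. Thus
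$$|\langle\psi,e_0\rangle_n|\le o(1)+O_{\mathbf P}\big(n^{\tau/5}\eta(\log n)^{m/2}\big)=o_{\mathbf P}(1).$$
This proves (5.26).

Next, $\psi$ is affine in $w$, with bounded coefficients depending on $u$. Given $\delta>0$, choose smooth compactly supported $a_0,a_1$ with
$$\mathbf E\big(\psi(X)-a_0(U)-a_1(U)^TW\big)^2<\delta.$$
On $\Omega$, the function $a_0(u)+a_1(u)^Tw$ equals $F\circ\zeta$, where $F(y)=\big(a_0(y_1)+a_1(y_1)^TR^{-1}y_2\big)\chi(y_2)$. We have $\|F\|_{H^r}\le C_\delta/t$. By the minimizing property of $S_M$,
$$\|\psi-S_M\psi\|_n^2+\lambda\|S_M\psi\|_M^2\le\delta+o_{\mathbf P}(1)+C_\delta\lambda/t^2.$$
Since $\lambda/t^2\to0$ and $\delta$ is arbitrary, the lemma follows from (5.26). ∎

By (5.8), $L(\hat f_M)=\langle\psi_M,f\rangle_n+\langle\psi_M,\varepsilon\rangle_n$. The function $f_M$ of Lemma 2 satisfies $L(f_M)=0$, so
$$\langle\psi_M,f\rangle_n=\langle\psi_M,f-f_M\rangle_n-\lambda\langle\psi_M,f_M\rangle_M.$$
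Since $g$ is fixed, (5.15) gives $\|f-f_M\|_n=o(\sqrt\lambda)$ and $\|f_M\|_M\le C$. By Lemma 5, the right side is $o_{\mathbf P}(\sqrt\lambda)=o_{\mathbf P}(n^{-1/2})$.

Finally, consider the process $M\mapsto\sqrt n\langle\psi_M-\psi,\varepsilon\rangle_n$. By Lemma 5 its conditional variance tends to zero uniformly. So its maximum over a net of fixed mesh is $o_{\mathbf P}(1)$. By Lemma 1 the functional $L$ has bounded norm, so by Lemma 4 the $\frac12$-Hölder seminorm of the process is $O_{\mathbf P}(1)$. Letting the mesh tend to zero shows that its supremum is $o_{\mathbf P}(1)$.

This proves (5.25), and hence (3.2). The central limit theorem gives (3.3). ∎
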